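# Joint Training of Quantum Embeddings and Measurements: A Chain Rule and Lower Bounds for Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jose and Simeone bound the excess risk of transfer learning for binary quantum classifiers using Rényi mutual information, a task dissimilarity, and the joint Rademacher complexity of embeddings and measurements. We ask how far the last term can be reduced. Suppose that each embedding maps into a $k$-dimensional subspace of an $n$-dimensional Hilbert space, and that the squared Rademacher complexity of the embeddings is at most $d\ge1$ for every fixed measurement, task and sample size. We prove that the squared joint complexity is $O(d+\sqrt{nkd})$, whereas it is $O(d+k)$ for commuting states. For $k\ge2$ and $d\ge C_0\log(en/k)$, with $C_0$ a universal constant, the first bound is attained by embeddings with at most one bit of mutual information. It then lower bounds the sample complexity of every learner, even for identical source and target tasks. For pure states, $k$ can be replaced by the exponentiated mutual information, up to factors logarithmic in the sample size. For $k\ge2$ and $d\ge C_0\log(en)$, these results give the minimax transfer excess risk up to universal constants.

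## I. Introduction

A quantum classifier of classical data has two trainable parts. An embedding with parameter $\theta\in\Theta$ turns the input $x$ into a state $\rho_\theta(x)$ on $\mathbb C^n$, and a measurement $M$ turns the state into a label. When $\theta$ is fixed, reference [2] shows that $O(2^{I_2(X;R_\theta)}/\epsilon^2)$ examples suffice to learn the measurement to excess risk $\epsilon$. Here $I_2(X;R_\theta)$ is the 2-Rényi mutual information (MI) between input and state. The dimension $n$ plays no role.

Jose and Simeone [1] extend this analysis to transfer learning, where $\theta$ is pre-trained on a source task. Pre-training optimizes $\theta$ and $M$ together, so their bound contains the joint Rademacher complexity $\mathfrak R_{\Theta,\mathcal M}$. This is the only term that they estimate through the dimension. One may hope to replace it by the MI plus the cost of training $\theta$ under a fixed measurement, which would make the whole bound dimension-free.

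In this paper, we show that this is impossible, and we identify the dependence on $n$ that remains. Let $d\ge1$ bound the squared Rademacher complexity of the embeddings for every fixed measurement, task and sample size. Let each embedding occupy at most $k$ dimensions. Our main result is the chain rule

$$\mathfrak R_{\Theta,\mathcal M}^2=O\big(d+\sqrt{nkd}\big),$$

together with the following statements.

- For $k\ge2$ and $d\ge C_0\log(en/k)$, the bound is attained with $I_2\le1$ bit. No learner can avoid this cost, even if the two tasks coincide.
- If all states commute, the bound improves to $O(d+k)$. The dependence on $n$ at fixed $k$ is thus a quantum effect.
- For pure states, $k$ can be replaced by $\sup_\theta2^{I_2(X;R_\theta)}$ at the price of a factor $\log^2(eN)$, where $N$ is the sample size.

We also show that the estimate $\mathfrak R_{\Theta,\mathcal M}\le n$ in [1, Lemma 4.1] fails for circuits that re-upload the data. The excess risk theorems of [1] do not rely on that estimate.

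Generalization bounds for trainable circuits have been obtained from gate counts [3], [4], circuit resources [5], and encoding strategies [6]. The recent work [7] gives an additive bound for a trainable encoding followed by a classifier, with the encoding measured by its number of parameters. The classical chain rules [8], [9] measure a representation through a Gaussian average over all of its output coordinates, and the contraction inequality [10] treats a fixed outer function. In terms of $d$, the best earlier estimate we know is $O(d+nk)$. It follows from a net over measurements of rank $k$, and it corresponds to the trace-norm compression to dimension $O(\sqrt{nk})$ in [11]. That compression is optimal, but our chain rule still reduces $nk$ to the geometric mean of $nk$ and $d$.

Our upper bounds perturb the measurement by Gaussian noise, an idea taken from PAC-Bayesian margin bounds [12]. The pure-state bound also uses the link between small-ball probabilities and entropy [13], in a way related to Talagrand's minoration for Gaussian chaos [14]. The lower bound hides information in random bases, as in information locking [15] and hiding fingerprints [16].

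Sec. II describes the model. Sec. III presents the chain rule and the families that attain it, and Sec. IV derives the consequences for transfer learning. Sec. V discusses examples. The proofs are in the appendices.

## II. Problem Formulation

We use the setting of [1]. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $\log$ is the natural logarithm.

### A. Quantum Classification with a Trainable Embedding

A *task* is a distribution $p(c,x)$ on $\{0,1\}\times\mathcal X$, with $\mathcal X$ finite. An *embedding family* assigns a density matrix $\rho_\theta(x)$ on $\mathbb C^n$ to each $\theta\in\Theta$ and $x\in\mathcal X$. The set $\Theta$ is arbitrary. We take the set of tuples $(\rho_\theta(x))_{x\in\mathcal X}$ to be closed, so that extrema are attained.

Let $\mathcal M$ be the set of binary measurements $M=\{M_0,M_1\}$, with $M_c\ge0$ and $M_0+M_1=I$. The loss and the risks are

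$$\ell_{\theta,M}(c,x)=1-\mathrm{Tr}(M_c\rho_\theta(x)),\quad \mathcal R_{\theta,M}=\mathbb E_p[\ell_{\theta,M}],\quad \mathcal R_\theta=\min_{M}\mathcal R_{\theta,M}.\tag{1}$$

### B. Transfer Learning

Superscripts $\mathcal S$ and $\mathcal T$ refer to the source and target tasks. A *learner* knows the family, receives $N^{\mathcal S}\ge1$ and $N^{\mathcal T}\ge1$ independent examples from the two tasks, and outputs a possibly randomized prediction rule. Its *transfer excess risk* is

$$\Delta\mathcal R=(\text{target error probability of the rule})-\min_\theta\mathcal R^{\mathcal T}_\theta.\tag{2}$$

The *two-stage learner* of [1] minimizes the source training loss over $(\theta,M)$. It then keeps $\theta$ and minimizes the target training loss over $M$.

Following [1, Def. 3.2], the tasks are *$D$-dissimilar*, for $D\ge0$, if

$$\mathcal R^{\mathcal T}_\theta-\min_{\theta'}\mathcal R^{\mathcal T}_{\theta'}\le \mathcal R^{\mathcal S}_\theta-\min_{\theta'}\mathcal R^{\mathcal S}_{\theta'}+D\quad\text{for all }\theta\in\Theta.\tag{3}$$

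## III. On the Joint Complexity of Embeddings and Measurements

This section concerns a single task and $N$ examples. We compare the complexity of joint training with that of training each part separately.

### A. Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. The MI and its largest exponential are

$$I_2(X;R_\theta)=2\log_2\mathrm{Tr}\sqrt{\mathbb E_p[\rho_\theta(x)^2]},\qquad B=\sup_\theta2^{I_2(X;R_\theta)}.\tag{4}$$

Let $L_{\theta,M}=N^{-1/2}\sum_{j=1}^N\sigma_j\ell_{\theta,M}(c_j,x_j)$, with i.i.d. examples and independent uniform signs $\sigma_j$. Reference [1] uses the complexities

$$\mathfrak R_{\mathcal M}=\sup_\theta\mathbb E\sup_ML_{\theta,M},\qquad \mathfrak R_{\Theta,\mathcal M}=\mathbb E\sup_{\theta,M}L_{\theta,M}.\tag{5}$$

The first satisfies $\mathfrak R_{\mathcal M}\le\sqrt B/2$ [1], [2]. Exchanging the roles of $\theta$ and $M$ gives a third quantity.

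**Definition 3.1.** The *fixed-measurement complexity* is

$$\mathfrak R_\Theta=\sup_M\mathbb E\sup_\theta L_{\theta,M}.\tag{6}$$

Its supremum over all tasks and sample sizes is denoted by $r_\Theta$.

Thus $O(r_\Theta^2/\epsilon^2)$ examples suffice to train the embedding to excess risk $\epsilon$ under any measurement chosen in advance.

**Definition 3.2.** A family has *rank at most $k$* if, for each $\theta$, all states $\rho_\theta(x)$ are supported on one subspace of dimension $k$. The subspace may depend on $\theta$.

Every family has rank at most $n$. By the Cauchy–Schwarz inequality, rank at most $k$ implies $B\le k$.

### B. Upper Bounds

**Theorem 3.1.** For every family of rank at most $k$, every task and every $N$,

$$\mathfrak R_{\Theta,\mathcal M}\lesssim\mathfrak R_\Theta+\sqrt k+(nk)^{1/4}\sqrt{\mathfrak R_\Theta}.\tag{7}$$

If all states of the family are diagonal in a common basis, then

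$$\mathfrak R_{\Theta,\mathcal M}\le2\mathfrak R_\Theta+2\sqrt k.\tag{8}$$

*Proof:* See Appendix B. ∎

For $d\ge1$, define

$$\Lambda_k=d+\sqrt{nkd}.\tag{9}$$

Since $k\le\sqrt{nkd}$, inequality (7) gives $\mathfrak R^2_{\Theta,\mathcal M}\lesssim\Lambda_k$ whenever $r_\Theta^2\le d$. For pure states, the MI can take the place of the rank.

**Theorem 3.2.** Suppose that all states are pure and that $r_\Theta^2\le d$, with $d\ge1$. For every task and every $N$,

$$\mathfrak R_{\Theta,\mathcal M}\lesssim\log(eN)\sqrt{d+\sqrt{nBd}}.\tag{10}$$

*Proof:* See Appendix C. ∎

### C. Lower Bound

We now describe families that attain these bounds. Let $k$ be even, and let $h$ be a multiple of $k/2$. Take

$$\mathcal X=\{1,\dots,k/2\}\times\{1,\dots,2h/k\},\qquad\Theta=\{0,1\}^{\mathcal X},$$

so that $\theta$ is a labeling of the $h$ inputs. Fix orthonormal vectors $|b,u\rangle\in\mathbb C^n$, for $b\in\{0,1\}$ and $u\le k/2$. Given unitaries $V_\theta$, put $P_{\theta,b,u}=V_\theta|b,u\rangle\langle b,u|V_\theta^\dagger$. For $x=(u,i)$, define

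$$\rho^{\rm mix}_\theta(x)=\frac2k\sum_{u'=1}^{k/2}P_{\theta,\theta_x,u'},\qquad \rho^{\rm pure}_\theta(x)=P_{\theta,\theta_x,u}.\tag{11}$$

Both embeddings write the label $\theta_x$ in a basis that depends on the entire labeling. The measurement with $M_1=\sum_uP_{\theta,1,u}$ reads this label without error. With random $V_\theta$, however, no single measurement reads it well for many values of $\theta$.

**Theorem 3.3.** There is a universal constant $C_0\ge1$ such that the following holds for all $2\le k\le n$.

(a) If $d\ge C_0\log(en/k)$, there is a family of rank at most $k$ with $r_\Theta^2\le d$ and with $I_2(X;R_\theta)\le1$ for every $\theta$ and every task.

(b) If $d\ge C_0\log(en)$, there is a family of pure states of rank at most $k$ with $r_\Theta^2\le d$.

In both cases, the family can be chosen to have $h\asymp\Lambda_k$ inputs, every labeling of which is realized without error by some pair $(\theta,M)$. For uniform inputs and $N\ge h$, it satisfies

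$$\mathfrak R^2_{\Theta,\mathcal M}\ge h/16\gtrsim d+\sqrt{nkd}.\tag{12}$$

*Proof:* See Appendix D. ∎

Part (a) shows that (7) is tight in the stated range. With $k=n$, it gives $\mathfrak R^2_{\Theta,\mathcal M}\asymp d+n\sqrt d$ for every $d\ge C_0$. For mixed states, restricting the MI to one bit therefore does not improve the worst case. Since $B\le k$, part (b) shows that (10) is tight up to its logarithm when $d\ge C_0\log(en)$.

## IV. Bounds on the Transfer Excess Risk

A large Rademacher complexity does not by itself rule out a better learner. We now show that $\Lambda_k$ also governs the excess risk of the best learner.

### A. Upper Bound on Transfer Excess Risk

Combining the decomposition of [1] with the chain rule gives the following result.

**Theorem 4.1.** Consider a family of rank at most $k$ with $r_\Theta^2\le d$, where $d\ge1$. For $D$-dissimilar tasks, the two-stage learner satisfies

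$$\mathbb E[\Delta\mathcal R]\lesssim\sqrt{\frac{B^{\mathcal T}}{N^{\mathcal T}}}+D+\sqrt{\frac{\Lambda_k}{N^{\mathcal S}}}.\tag{13}$$

For pure states, $\Lambda_k$ may be replaced in (13) by $\log^2(eN^{\mathcal S})\,(d+\sqrt{nB^{\mathcal S}d})$. Joint minimization of the target training loss alone gives $\mathbb E[\Delta\mathcal R]\lesssim\sqrt{\Lambda_k/N^{\mathcal T}}$.

*Proof:* See Appendix E. ∎

### B. Lower Bound on Transfer Excess Risk

**Theorem 4.2.** Fix $D\ge0$, the two sample sizes, and any learner. For either family of Theorem 3.3, there are $D$-dissimilar tasks, identical if $D=0$, for which

$$\mathbb E[\Delta\mathcal R]\gtrsim\min\Big\{1,\ \sqrt{\frac{\Lambda_k}{N^{\mathcal T}}},\ D+\sqrt{\frac{\Lambda_k}{N^{\mathcal S}}}\Big\}.\tag{14}$$

For the family in part (b), there are $D$-dissimilar tasks for which

$$\mathbb E[\Delta\mathcal R]\gtrsim\min\Big\{1,\ \sqrt{\frac{\Lambda_k}{N^{\mathcal T}}},\ \sqrt{\frac{k}{N^{\mathcal T}}}+D+\sqrt{\frac{\Lambda_k}{N^{\mathcal S}}}\Big\}.\tag{15}$$

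*Proof:* See Appendix E. ∎

A learner that knows $D$ can choose the better of the two procedures in Theorem 4.1. Hence, for $2\le k\le n$ and $d\ge C_0\log(en)$, the right-hand side of (15) is the minimax transfer excess risk, up to universal constants, for the worst family with rank at most $k$ and $r_\Theta^2\le d$.

## V. Example and Discussion

Consider $q$ qubits, so that $n=2^q$, and take the pure family with $k=2$ and $d=C_0\log(en)$. Each embedding outputs one of two orthogonal states. For $\epsilon$ below a universal constant, the table gives the worst-case number of examples needed to come within $\epsilon$ of the best classifier in the class being trained.

| Trained part | Number of examples |
|---|---|
| Measurement, for any fixed embedding | $O(1/\epsilon^2)$ |
| Embedding, for any fixed measurement | $O(q/\epsilon^2)$ |
| Both | $\asymp 2^{q/2}\sqrt q/\epsilon^2$ |
| Both, for any commuting family with the same $k$ and $d$ | $O(q/\epsilon^2)$ |

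Joint training is exponentially more expensive in $q$ than either separate problem. In the third row, the examples may be split arbitrarily between identical source and target tasks.

The pure family has the layered circuit form assumed in [1, Lemma 4.1], with the last layer's parameter tied to the earlier ones (Appendix F). In the example it has $h\asymp2^{q/2}\sqrt q$ binary parameters, so it does not conflict with the parameter-counting bounds of [3], [7]. It shows that an additive bound needs more information about the embeddings than their MI and their complexity under fixed measurements.

We have not determined whether the logarithm in (10) can be reduced, nor the exact order of the joint complexity when $d<C_0\log(en/k)$.

## Appendix A: Conventions and Standard Results

For Hermitian $H$, write $f_{\theta,H}(x)=\mathrm{Tr}(H\rho_\theta(x))$. Put

$$\Phi(f)=\frac1{\sqrt N}\sum_j\sigma_jf(x_j),\qquad\|f\|_N^2=\frac1N\sum_jf(x_j)^2.$$

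Measurements correspond to matrices $H=M_0-M_1$ with $\|H\|\le1$, and $\ell_{\theta,M}(c,x)=\frac12(1-(-1)^cf_{\theta,H}(x))$. Absorbing the labels into the signs gives

$$2\mathfrak R_{\Theta,\mathcal M}=\mathbb E\sup_{\theta,\|H\|\le1}\Phi(f_{\theta,H}),\qquad 2\mathfrak R_\Theta=\sup_{\|H\|\le1}\mathbb E\sup_\theta\Phi(f_{\theta,H}).\tag{16}$$

Let $\mathcal H_l=\{H=H^\dagger:\|H\|\le1,\ \|H\|_2^2\le l\}$ and $\mathcal F_l=\{f_{\theta,H}:\theta\in\Theta,\ H\in\mathcal H_l\}$.

We use the symmetrization, contraction, bounded-differences and Khintchine inequalities [17], [18], and the following facts.

**(F1) Gaussian matrices.** Let $W$ have the law $\gamma$ with density proportional to $\exp(-n\|W\|_2^2/2)$ on Hermitian matrices. For Hermitian $A$, the variable $\mathrm{Tr}(WA)$ is centered Gaussian with variance $\|A\|_2^2/n$. There is a universal $\kappa$ with $\Pr(\|W\|\le\kappa)\ge11/12$ [18]. For every Borel set $K$,

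$$\gamma(K)\ge e^{-n\|A\|_2^2}\Pr(W+A\in K)^2.\tag{17}$$

If $K=-K$, then also

$$\gamma(K+A)\ge e^{-n\|A\|_2^2/2}\gamma(K).\tag{18}$$

Inequality (17) is Cauchy–Schwarz applied to the density of the shifted law. Inequality (18) follows by averaging that density at $W$ and $-W$.

**(F2) Bousquet's inequality [19].** Let $Z=\sup_g\sum_{j\le N}g(\xi_j)$, with i.i.d. $\xi_j$. Suppose that each $g$ is centered, with $|g|\le\tau$ and $\mathbb Eg^2\le v$. With probability at least $1-e^{-s}$,

$$Z\le\mathbb EZ+\sqrt{2s(Nv+2\tau\mathbb EZ)}+\tfrac13\tau s\le2\mathbb EZ+\sqrt{2Nvs}+\tfrac43\tau s.$$

**(F3) Sudakov and Dudley bounds [18], [20].** Let $\mathcal N(\mathcal F,\epsilon)$ be the covering number in $\|\cdot\|_N$, and let $g_j$ be independent standard Gaussians. Then

$$\epsilon\sqrt{\log\mathcal N(\mathcal F,\epsilon)}\lesssim\mathbb E_g\sup_{f\in\mathcal F}N^{-1/2}\sum_jg_jf(x_j).$$

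If the functions are bounded by one, then

$$\mathbb E_\sigma\sup_{f\in\mathcal F}\Phi(f)\lesssim1+\int_{N^{-1/2}}^1\sqrt{\log\mathcal N(\mathcal F,\epsilon)}\,\mathrm d\epsilon.$$

**(F4) Concentration for unitaries [21].** Let $F$ be a function of independent Haar unitaries on $\mathbb C^n$ that is $L$-Lipschitz for the metric $(\sum_i\|V_i-V_i'\|_2^2)^{1/2}$. Then $\Pr(F\ge\mathbb EF+a)\le\exp(-c_1na^2/L^2)$ for $a>0$, with $c_1>0$ universal.

## Appendix B: Proof of Theorem 3.1

### A. General Families

Compressing $H$ to the subspace occupied by the embedding $\theta$ leaves $f_{\theta,H}$ unchanged and gives a matrix in $\mathcal H_k$. Hence $2\mathfrak R_{\Theta,\mathcal M}=\mathbb E\Psi$, where $\Psi=\max_{f\in\mathcal F_k}\Phi(f)$.

Fix $t\in[n^{-1/2},1]$ and $s>0$, and put

$$v=24t^2,\qquad a_s=4(\kappa+1)\mathfrak R_\Theta+3\sqrt{vs}.$$

Say that a Hermitian matrix $Y$ *overfits* the sample $(x_j,\sigma_j)_{j\le N}$ if $\|Y\|\le\kappa+1$ and some $\theta$ satisfies

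$$\mathbb E_pf_{\theta,Y}^2\le v,\qquad\|f_{\theta,Y}\|_N^2\le v,\qquad\Phi(f_{\theta,Y})>a_s.\tag{19}$$

*Step 1: a fixed $Y$ overfits with probability at most $e^{-s}$.* We may assume that $\|Y\|\le\kappa+1$ and that $\Theta_Y=\{\theta:\mathbb E_pf_{\theta,Y}^2\le v\}$ is nonempty. Let $\bar f_\theta$ be $f_{\theta,Y}$ clipped to $[-\tau,\tau]$, where $\tau=\sqrt{Nv/s}$. Put $Z=\sup_{\theta\in\Theta_Y}\sum_j\sigma_j\bar f_\theta(x_j)$. By contraction and (16),

$$\mathbb EZ\le2(\kappa+1)\sqrt N\,\mathfrak R_\Theta.$$

Pointwise, $|f_{\theta,Y}-\bar f_\theta|\le f_{\theta,Y}^2/(4\tau)$. By (F2), with probability at least $1-e^{-s}$, every $\theta$ satisfying the first two conditions of (19) therefore obeys

$$\sqrt N\,\Phi(f_{\theta,Y})\le Z+\frac{Nv}{4\tau}\le2\mathbb EZ+\Big(\sqrt2+\frac43+\frac14\Big)\sqrt{Nvs}\le\sqrt N\,a_s.$$

*Step 2: if $t\Psi>a_s$, then many matrices overfit.* Fix such a sample, and let $(\theta,H)\in\Theta\times\mathcal H_k$ attain $\Psi$. Consider $Y=tH+W$. For each $x$,

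$$\mathbb E_Wf_{\theta,Y}(x)^2\le t^2+1/n\le v/12.$$

By Markov's inequality, each of the first two conditions in (19) fails with probability at most $1/12$. The condition $\|Y\|\le\kappa+1$ also fails with probability at most $1/12$. Moreover, $\Phi(f_{\theta,Y})=t\Psi+\Phi(f_{\theta,W})$, and the last term is nonnegative with probability at least $1/2$.

Thus $tH+W$ overfits with probability at least $1/4$. By (17), the matrices that overfit this sample have $\gamma$-measure at least $e^{-t^2nk}/16$.

*Step 3: averaging.* Draw $Y\sim\gamma$ independently of the sample. Steps 1 and 2 and Fubini's theorem give

$$\Pr(t\Psi>a_s)\le16\,e^{t^2nk-s}.$$

Set $s=t^2nk+\log16+u$ and integrate over $u\ge0$. Since $t^2nk\ge1$, we obtain

$$\mathbb E\Psi\lesssim\mathfrak R_\Theta/t+t\sqrt{nk}.$$

The choice $t^2=\min\{1,\max\{\mathfrak R_\Theta/\sqrt{nk},\,1/n\}\}$ proves (7).

### B. Commuting Families

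We use the standard hashing argument for sparse vectors. The matrix $G_\theta=N^{-1/2}\sum_j\sigma_j\rho_\theta(x_j)$ is diagonal with at most $k$ nonzero entries, and $\Psi=\max_\theta\|G_\theta\|_1$.

Let $\pi:\{1,\dots,n\}\to\{1,\dots,2k\}$ be a uniformly random map. For $z\in\{\pm1\}^{2k}$, put $H_{\pi,z}=\mathrm{diag}(z_{\pi(i)})_{i\le n}$. Each nonzero entry of $G_\theta$ is the only nonzero entry in its bucket with probability at least $1/2$. Therefore $\|G_\theta\|_1\le2\mathbb E_\pi\max_z\mathrm{Tr}(H_{\pi,z}G_\theta)$, and

$$\mathfrak R_{\Theta,\mathcal M}\le\mathbb E_\pi\mathbb E\max_z\sup_\theta\Phi(f_{\theta,H_{\pi,z}}).$$

For fixed $\pi$ and $z$, the inner supremum has mean at most $2\mathfrak R_\Theta$. Changing one pair $(x_j,\sigma_j)$ changes it by at most $2/\sqrt N$, so it is sub-Gaussian with variance proxy one. The maximum over the $4^k$ values of $z$ has mean at most $2\mathfrak R_\Theta+\sqrt{2k\log4}$. This proves (8). ∎

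## Appendix C: Proof of Theorem 3.2

We first prove a chain rule for covering numbers. Fix the inputs and an integer $l\ge1$, and define

$$\mathcal N_\Theta(\epsilon)=\sup_{\|H\|\le1}\mathcal N(\{f_{\theta,H}\}_{\theta\in\Theta},\epsilon),\qquad \mathcal N_{\mathcal M}(\epsilon)=\sup_\theta\mathcal N(\{f_{\theta,H}\}_{H\in\mathcal H_l},\epsilon).$$

**Lemma C.1.** For all $t\in(0,1]$ and $\epsilon>0$,

$$\mathcal N(\mathcal F_l,(6\kappa+4)\epsilon)\le2e^{t^2nl/2}\,\mathcal N_\Theta(t\epsilon)^2\,\mathcal N_{\mathcal M}(\epsilon).$$

*Proof:* Let $f_{\theta_i,H_i}$, for $i\le m$ and $H_i\in\mathcal H_l$, be a maximal set with pairwise distances greater than $(6\kappa+4)\epsilon$. It suffices to bound $m$. Put $\nu=\mathcal N_\Theta(t\epsilon)$ and

$$K_{ij}=\{W:\|W\|\le\kappa,\ \|f_{\theta_i,W}-f_{\theta_j,W}\|_N\le2\kappa t\epsilon\}.$$

If $\|W\|\le\kappa$, the functions $f_{\theta_i,W}$ fall into $\nu$ cells of diameter at most $2\kappa t\epsilon$. Such a $W$ therefore lies in $K_{ij}$ for at least $m^2/\nu$ ordered pairs. Hence $\sum_{i,j}\gamma(K_{ij})\ge m^2/(2\nu)$. The sets $K_{ij}$ are symmetric, so (18) gives

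$$\sum_{i,j}\gamma(K_{ij}+tH_i)\ge e^{-t^2nl/2}\frac{m^2}{2\nu}.$$

Consequently, there are $j$ and $Y$ for which the set $J=\{i:Y-tH_i\in K_{ij}\}$ has size at least $e^{-t^2nl/2}m/(2\nu)$. As $J$ is nonempty, $\|Y\|\le\kappa+1$. By linearity, each $i\in J$ satisfies

$$\big\|f_{\theta_i,H_i}-\big(t^{-1}f_{\theta_i,Y}-t^{-1}f_{\theta_j,Y}+f_{\theta_j,H_i}\big)\big\|_N\le2\kappa\epsilon.$$

As $i$ varies, the first term in parentheses is covered by $\nu$ balls of radius $(\kappa+1)\epsilon$. The second is constant. The third is covered by $\mathcal N_{\mathcal M}(\epsilon)$ balls of radius $\epsilon$.

The functions indexed by $J$ are thus covered by $\nu\mathcal N_{\mathcal M}(\epsilon)$ balls of radius $(3\kappa+2)\epsilon$. Each ball contains at most one of them, so $|J|\le\nu\mathcal N_{\mathcal M}(\epsilon)$. Comparing the two bounds on $|J|$ proves the lemma. ∎

We now prove the theorem. Let $\hat\rho_\theta=N^{-1}\sum_j\rho_\theta(x_j)$. Let $\mu_l$ be the supremum over $\theta$ of the sum of all but the $l$ largest eigenvalues of $\hat\rho_\theta$. Define

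$$\hat R_l=\mathbb E_\sigma\sup_{f\in\mathcal F_l}\Phi(f),\qquad \delta_l=\sup_{f\in\mathcal F_l}\Big(\mathbb E_pf-\frac1N\sum_jf(x_j)\Big),$$

and $\zeta=\max_{l\le n}(\sqrt N\delta_l-2\hat R_l)_+$. Note that $2\mathfrak R_{\Theta,\mathcal M}=\mathbb E\hat R_n$.

For each $l$, the variable $\sqrt N\delta_l-2\hat R_l$ has nonpositive mean by symmetrization. It changes by at most $6/\sqrt N$ when one input changes. Hence

$$\mathbb E\zeta\lesssim\sqrt{\log(en)}\lesssim n^{1/4}.\tag{20}$$

*Step 1: choosing a rank from the sample.* For pure states, the decreasing eigenvalues $s_i$ of $\mathbb E_p\rho_\theta(x)$ satisfy $1\le\sum_i\sqrt{s_i}\le\sqrt B$. It follows that $\sum_{i>l}s_i\le\sqrt{s_lB}\le B/l$. The projector onto the top $l$ eigenvectors belongs to $\mathcal H_l$, so

$$\mu_l\le B/l+\delta_l.\tag{21}$$

Let $m\ge1$ be the smallest integer with $m\mu_m>2B$, or $m=n$ if there is none. Then

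$$l\mu_l\le4B\quad\text{for all }l\le m,\qquad\mu_m\le2\delta_m.\tag{22}$$

The first claim follows from the minimality of $m$, together with $\mu_m\le\mu_{m-1}$ if $m\ge2$ and $\mu_1\le1$ if $m=1$. The second follows from (21), or from $\mu_n=0$.

Let $P$ project onto the top $m$ eigenvectors of $\hat\rho_\theta$, and let $Q=I-P$. If $\|H\|\le1$, then $H-QHQ=PH+QHP$ belongs to $2\mathcal H_m$. Also, $|\Phi(f_{\theta,QHQ})|\le\sqrt N\,\mathrm{Tr}(Q\hat\rho_\theta)\le\sqrt N\mu_m$. Therefore

$$\hat R_n\le2\hat R_m+\sqrt N\mu_m\le6\hat R_m+2\zeta.\tag{23}$$

*Step 2: entropy for a fixed measurement.* Apply Definition 3.1 to a task whose input distribution is the empirical distribution of $x_1,\dots,x_N$, and let its sample size tend to infinity. The central limit theorem in $\mathbb R^{\mathcal X}$ gives, for $\|H\|\le1$,

$$\mathbb E_g\sup_\theta N^{-1/2}\sum_jg_jf_{\theta,H}(x_j)\le2r_\Theta.$$

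The expectations converge because the supremum is a Lipschitz function of a vector with bounded second moment. By (F3), $\log\mathcal N_\Theta(\epsilon)\lesssim d/\epsilon^2$.

*Step 3: entropy for a fixed embedding.* Let $G=N^{-1/2}\sum_jg_j\rho_\theta(x_j)$, so that $\mathbb E_gG^2=\hat\rho_\theta$. Let $e_i$ be the eigenvectors of $\hat\rho_\theta$, with decreasing eigenvalues $\hat s_i$. We have $\mathrm{Tr}(HG)\le\sum_i\|He_i\|\,\|Ge_i\|$. Applying Cauchy–Schwarz to the terms with $i>m$ gives

$$\mathbb E_g\sup_{H\in\mathcal H_m}\mathrm{Tr}(HG)\le\sum_{i\le m}\sqrt{\hat s_i}+\sqrt{m\mu_m}.$$

A block $l<i\le2l$ contributes at most $\sqrt{l\mu_l}$ to the sum. For $l\le m$, (22) gives $l\mu_l\le\min\{l,4B\}\le2\sqrt{lB}$. Summing over $l=1,2,4,\dots$ shows that the right-hand side is $O((nB)^{1/4})$. By (F3), $\log\mathcal N_{\mathcal M}(\epsilon)\lesssim\sqrt{nB}/\epsilon^2$ for every $l\le m$.

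*Step 4: combining the bounds.* For $\epsilon\in(0,1]$, put $l=\min\{m,\lceil4B/\epsilon^2\rceil\}\le5B/\epsilon^2$. Every function in $\mathcal F_m$ is within $2\epsilon$ of $\mathcal F_l$. This is immediate if $l=m$. Otherwise, let $P$ project onto the top $l$ eigenvectors of $\hat\rho_\theta$. The inequality $\|\rho-P\rho P\|_1\le2\sqrt{\mathrm{Tr}((I-P)\rho)}$ gives

$$\|f_{\theta,H}-f_{\theta,PHP}\|_N\le2\sqrt{\mu_l}\le2\epsilon.$$

Lemma C.1 with $t^2=\min\{1,\sqrt{d/(nB)}\}$ now yields

$$\log\mathcal N(\mathcal F_m,(6\kappa+6)\epsilon)\lesssim\frac{t^2nB+d/t^2+\sqrt{nB}}{\epsilon^2}\lesssim\frac{d+\sqrt{nBd}}{\epsilon^2}.$$

By (F3), $\hat R_m\lesssim\log(eN)(d+\sqrt{nBd})^{1/2}$ for every sample. Substituting into (23), taking expectations and using (20) proves (10). ∎

## Appendix D: Proof of Theorem 3.3

Replacing an odd $k$ by $k-1$ affects only constants, so let $k$ be even. Put $d_0=d/C_0\ge1$. Let $h$ be the smallest multiple of $k/2$ that is at least $d_0+\sqrt{nkd_0}$. Then

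$$k\le h\le2\big(d_0+\sqrt{nkd_0}\big).$$

We use the families (11). The constants below do not depend on $C_0$, which is fixed at the end of Part B.

### A. Choice of the Unitaries

For $\|H\|\le1$, define $w_\theta\ge0$ by

$$w_\theta^2=\frac1k\sum_{b,u}\big(\mathrm{Tr}[H(P_{\theta,b,u}-I/n)]\big)^2.$$

**Lemma D.1.** The unitaries $V_\theta$ can be chosen so that, for all $\|H\|\le1$ and all $m\le2^h$, the $m$-th largest of the numbers $w_\theta$ satisfies

$$w_{(m)}\lesssim\sqrt{\frac n{km}}+\sqrt{\frac h{nk}}.\tag{24}$$

*Proof:* Draw the $V_\theta$ independently from the Haar measure. For a set $\Gamma\subseteq\Theta$ of size $m$ and a unit vector $z\in\mathbb R^{mk}$, put

$$F_{\Gamma,z}=\Big\|\sum_{\theta\in\Gamma}\Big(V_\theta Z_\theta V_\theta^\dagger-\frac{\mathrm{Tr}Z_\theta}nI\Big)\Big\|_1,\qquad Z_\theta=\sum_{b,u}z_{\theta,b,u}|b,u\rangle\langle b,u|.$$

The summands are independent and centered, and their squared Hilbert–Schmidt norms sum to at most one. Since $\|A\|_1\le\sqrt n\|A\|_2$, we have $\mathbb EF_{\Gamma,z}\le\sqrt n$. Moreover,

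$$\|VZV^\dagger-V'ZV'^\dagger\|_1\le2\|Z\|_2\|V-V'\|_2,$$

so $F_{\Gamma,z}$ is 2-Lipschitz by Cauchy–Schwarz. By (F4), for a universal $C$,

$$\Pr\big(F_{\Gamma,z}>\sqrt n+C\sqrt{hm/n}\big)\le40^{-hm}.$$

There are at most $2^{hm}$ sets $\Gamma$, and the unit sphere has a $1/2$-net of size at most $5^{km}\le5^{hm}$. A union bound over sets, net points and $m$ gives failure probability at most $\sum_{m\ge1}4^{-hm}<1$. Since $F_{\Gamma,z}$ is a seminorm in $z$, some choice of unitaries satisfies

$$F_{\Gamma,z}\le2\sqrt n+2C\sqrt{hm/n}\quad\text{for all }m,\ \Gamma\text{ and unit }z.$$

For $\|H\|\le1$, duality gives $(k\sum_{\theta\in\Gamma}w_\theta^2)^{1/2}\le\sup_zF_{\Gamma,z}$. Letting $\Gamma$ index the $m$ largest values proves (24). ∎

### B. Fixed-Measurement Complexity

Fix $\|H\|\le1$ and arbitrary inputs $x_1,\dots,x_N$. Put $\phi_\theta=f_{\theta,H}-\mathrm{Tr}(H)/n$. Subtracting this common constant does not change $\mathbb E_\sigma\sup_\theta\Phi$, and $|\phi_\theta|\le2$.

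Let $y(x)=N^{-1/2}\sum_{j:x_j=x}\sigma_j$. Then $\Phi(\phi)=\sum_xy(x)\phi(x)$ and $\mathbb E_\sigma\sum_xy(x)^2=1$. For any collection of functions, Cauchy–Schwarz gives

$$\mathbb E_\sigma\sup_\phi|\Phi(\phi)|\le\sup_\phi\Big(\sum_x\phi(x)^2\Big)^{1/2}.\tag{25}$$

In particular, $r_\Theta\le\sqrt h$ for both families.

*Pure family.* Each $u$ occurs in $2h/k$ inputs, so $\sum_x\phi_\theta(x)^2\le2hw_\theta^2$. Order the parameters by decreasing $w_\theta$. By (24) and (25), those beyond the first $n^2$ contribute $O(h/\sqrt{nk})$. The first $n^2$ contribute $O(\sqrt{\log(en)})$ by the sub-Gaussian maximal inequality. Thus

$$r_\Theta\lesssim\sqrt{\log(en)}+h/\sqrt{nk}.\tag{26}$$

*Mixed family.* Here $|\phi_\theta(x)|\le\min\{2,\sqrt2w_\theta\}$ by Jensen's inequality. By (24), the $m$-th function splits as $\phi_m'+\phi_m''$, where

$$\sup_x|\phi_m'|\lesssim\min\Big\{1,\sqrt{\frac n{km}}\Big\},\qquad\sup_x|\phi_m''|\lesssim\sqrt{\frac h{nk}}.$$

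By (25), the second parts contribute $O(h/\sqrt{nk})$. For the first parts, apply Khintchine's inequality with exponent $a=4\log(en/k)\ge4$:

$$\mathbb E_\sigma\max_m|\Phi(\phi_m')|\le\Big(\sum_m\mathbb E_\sigma|\Phi(\phi_m')|^a\Big)^{1/a}\lesssim\sqrt a\,\Big(\sum_m\min\Big\{1,\frac{n^2}{k^2m^2}\Big\}\Big)^{1/a}.$$

The last sum is at most $2n/k$. Hence

$$r_\Theta\lesssim\sqrt{\log(en/k)}+h/\sqrt{nk}.\tag{27}$$

If $d_0\ge nk$, then $r_\Theta^2\le h\le4d_0$. Otherwise $h\le4\sqrt{nkd_0}$, and (26) or (27), with the corresponding assumption on $d$, gives $r_\Theta^2\lesssim d_0$. A sufficiently large universal $C_0$ therefore ensures $r_\Theta^2\le d$. With this choice, $h\asymp\Lambda_k$.

### C. Mutual Information and Joint Complexity

For each $\theta$, the mixed embedding outputs one of two states with orthogonal supports. If their probabilities are $q_0$ and $q_1$, the trace in (4) equals $\sqrt{q_0}+\sqrt{q_1}\le\sqrt2$. Hence $I_2\le1$.

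Both families realize every labeling, so (16) gives $\mathfrak R_{\Theta,\mathcal M}=\frac12\sum_x\mathbb E|y(x)|$. For uniform inputs and $N\ge h$,

$$\mathbb Ey(x)^2=\frac1h,\qquad\mathbb Ey(x)^4\le\frac1{Nh}+\frac3{h^2}\le\frac4{h^2}.$$

Hölder's inequality gives $\mathbb E|y|\ge(\mathbb Ey^2)^{3/2}/(\mathbb Ey^4)^{1/2}\ge1/(2\sqrt h)$. This proves (12). ∎

## Appendix E: Proofs of Theorems 4.1 and 4.2

### A. Upper Bound

We use the decomposition of [1] in expectation. By symmetrization, minimizing the training loss over a class of complexity $\mathfrak R$ gives expected excess risk at most $2\mathfrak R/\sqrt N$. The pre-trained parameter $\hat\theta$ therefore satisfies

$$\mathbb E\mathcal R^{\mathcal S}_{\hat\theta}-\min_\theta\mathcal R^{\mathcal S}_\theta\le2\mathfrak R^{\mathcal S}_{\Theta,\mathcal M}/\sqrt{N^{\mathcal S}}.$$

Apply (3), and then apply the same symmetrization bound to the target stage conditionally on $\hat\theta$. This gives

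$$\mathbb E[\Delta\mathcal R]\le\frac{2\mathfrak R^{\mathcal T}_{\mathcal M}}{\sqrt{N^{\mathcal T}}}+D+\frac{2\mathfrak R^{\mathcal S}_{\Theta,\mathcal M}}{\sqrt{N^{\mathcal S}}}.$$

Training on the target data alone gives $\mathbb E[\Delta\mathcal R]\le2\mathfrak R^{\mathcal T}_{\Theta,\mathcal M}/\sqrt{N^{\mathcal T}}$. Theorem 4.1 follows from $\mathfrak R_{\mathcal M}\le\sqrt B/2$ and Theorems 3.1 and 3.2. ∎

### B. Lower Bound

We use Assouad's method; see [22] for classical transfer lower bounds of a similar form. Let the inputs be uniform, and specify a task by its bias $\beta(x)=\mathbb E[(-1)^c\mid x]$. Helstrom's formula reads

$$\mathcal R_\theta=\frac12-\frac1{2h}\Big\|\sum_x\beta(x)\rho_\theta(x)\Big\|_1.\tag{28}$$

Describe a prediction rule by the mean $f(x)\in[-1,1]$ of $(-1)^{\hat c}$, where $\hat c$ is its output on $x$. Since every labeling is realizable,

$$\Delta\mathcal R=\frac1{2h}\sum_x\big(|\beta^{\mathcal T}(x)|-\beta^{\mathcal T}(x)f(x)\big).$$

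Suppose that $\beta^{\mathcal T}(x)=\epsilon z_{\iota(x)}$, where $z$ is a uniform sign vector and $\iota$ is a fixed indexing map. Suppose also that flipping one sign changes the law of the combined data by Kullback–Leibler divergence at most $1/8$. By Pinsker's inequality, the total variation distance is then at most $1/4$. Hence $\mathbb E[z_{\iota(x)}f(x)]\le1/4$ for each $x$, and some $z$ has $\mathbb E[\Delta\mathcal R]\ge3\epsilon/8$.

We apply this observation twice. For $0\le\beta\le1/2$, the divergence between labels of biases $\beta$ and $-\beta$ is $\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$.

First, for either family, take $\beta^{\mathcal T}(x)=\epsilon z_x$ and $\beta^{\mathcal S}(x)=\alpha z_x$, where

$$\epsilon=\min\Big\{\frac18,\ \frac18\sqrt{\frac h{N^{\mathcal T}}},\ D+\frac18\sqrt{\frac h{N^{\mathcal S}}}\Big\},\qquad\alpha=(\epsilon-D)_+.$$

By (28), the suboptimalities of $\theta$ on the two tasks are $\epsilon a_\theta$ and $\alpha a_\theta$ for a common $a_\theta\in[0,1/2]$. Thus (3) holds, and the tasks coincide if $D=0$. Flipping one sign gives divergence at most $4(N^{\mathcal T}\epsilon^2+N^{\mathcal S}\alpha^2)/h\le1/8$. This proves (14).

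Second, for the pure family, take $\beta^{\mathcal T}(u,i)=\epsilon z_u$ and $\beta^{\mathcal S}\equiv\epsilon$, with $\epsilon=\frac18\min\{1,\sqrt{k/N^{\mathcal T}}\}$. States with different $u$ are orthogonal, so (28) gives $\mathcal R_\theta^{\mathcal T}=\mathcal R_\theta^{\mathcal S}=(1-\epsilon)/2$ for every $\theta$. The tasks are therefore $0$-dissimilar. Flipping one sign gives divergence at most $8N^{\mathcal T}\epsilon^2/k\le1/8$. Taking the larger of the two lower bounds proves (15). ∎

## Appendix F: Details of the Example

We write the pure family in the form $\prod_lU_l(\theta_l)S_l(x)|0\rangle$ of [1, Lemma 4.1], using data re-uploading [23]. Number the inputs $1,\dots,h$. Let $A_l(x)$ be the Hadamard gate on the bit $b$ if $x$ is the $l$-th input, and the identity otherwise. Let $\mathsf Z$ be the Pauli-Z gate on $b$. These gates act as the identity outside the span of the vectors $|b,u\rangle$.

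On input $x=(u,i)$, prepare $|0,u\rangle$. Apply $A_l(x)\mathsf Z^{\theta_l}A_l(x)$ for $l=1,\dots,h$, and then apply $V_\theta$. The factor belonging to $x$ flips $b$ exactly when $\theta_x=1$, and all other factors contribute only signs. The output is therefore $\pm V_\theta|\theta_x,u\rangle$. Merging adjacent data gates gives the required form with $h+1$ layers.

Finally, take $n=k=2$ and $V_\theta=I$. This single-qubit circuit has no tied parameters and still realizes every labeling. By the last computation of Appendix D, it has $\mathfrak R_{\Theta,\mathcal M}\ge\sqrt h/4$ for uniform inputs and $N\ge h$. For $h>64$, this exceeds the bound $n=2$ of [1, Lemma 4.1]. The proof there bounds the maximum of the cross terms $C(\hat\rho)$ over a cover by their sum, which is not valid because those terms can be negative.
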